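# Low-Rank Plus Sparse Structure Pursuit from Few Matrix–Vector Products in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many matrix–vector products are needed to learn a matrix close to the sum of a rank-$r$ matrix and a matrix with $s$ nonzero entries at unknown positions. Let $B$ be any real matrix with at most $d$ rows and columns, and fix $\varepsilon>0$. We give a polynomial-time algorithm that uses $O(r\log d+\sqrt{rs\log d})$ non-adaptive Gaussian products with $B$ and $B^\top$. With probability $0.9$, its Frobenius error is within a factor $1+\varepsilon$ of that of the best such sum. It needs no incoherence, condition number bound or initialization. It estimates $B$ itself and does not split it into two parts. The main step is a deterministic theorem for multi-task regression with fewer samples than features, under a restricted eigenvalue condition.

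With unlimited computation, exact recovery takes order $r+\sqrt s$ products. Over $\mathbb F_2$, we obtain the same polynomial-time bound as above for exact recovery. There, for $r$ and $s$ powers of $d$, the term $\sqrt{rs}$ is optimal up to arbitrarily small powers of $r$ if learning parity with low noise is hard. Over the reals we prove a weaker, polynomial gap, assuming exponential hardness of continuous LWE.

## 1 Introduction

Related regression tasks often share a few latent directions and differ in a few coefficients. Gu, Wang and Liu [12] describe this situation by the model

$$Y=XB,\qquad B=L^*+S^*,\qquad \operatorname{rank}(L^*)\le r,\quad \|S^*\|_0\le s, \tag{1.1}$$

where $B\in\mathbb R^{d_1\times d_2}$ and all tasks share the design $X\in\mathbb R^{n\times d_1}$. Only the total number of nonzero entries of $S^*$ is constrained. They apply alternating minimization to the nonconvex problem

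$$\rho=\inf\big\{\|Y-X(L+S)\|_F:\ \operatorname{rank}(L)\le r,\ \|S\|_0\le s\big\}. \tag{1.2}$$

Their analysis assumes incoherence, a good initial point, and a restricted isometry property of $X$ on all matrices of rank at most $r$.

Structure matters most when $n\ll d_1$, but the last assumption excludes this regime. If $Xx=0$, then $X$ annihilates the rank-one matrix $xy^\top$. So the assumption forces $X$ to be injective, and then $B=X^\dagger Y$. Incoherence also deserves a second look. It serves to tell $L^*$ from $S^*$, whereas prediction uses only their sum.

In this paper we ask how much of $B$ can be computed when $n\ll d_1$ and the two components are arbitrary. We show that a Gaussian design with $n\gtrsim r\log d$ rows reveals $B$, in polynomial time, except on an explicit subspace of task combinations of dimension

$$O\big(r\log d+(rs/n)\log d\big).$$

A second sketch $Z=BX'$ with about that many columns supplies the rest. The guarantee extends to every matrix $B$, with error at most $1+\varepsilon$ times

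$$\mathrm{OPT}=\inf\big\{\|B-L-S\|_F:\ \operatorname{rank}(L)\le r,\ \|S\|_0\le s\big\}.$$

Balancing the two sketches gives $O(r\log d+\sqrt{rs\log d})$ products for fixed $\varepsilon$. To our knowledge, this is the first polynomial-time guarantee for the whole class that uses fewer products than reading the matrix.

**Notation and Organization of This Paper**

Throughout, $r,s\ge1$ and $d=\max(d_1,d_2,3)$. A *product* is a query $x\mapsto Bx$ or $x\mapsto x^\top B$. We write $M_J$ for the columns of $M$ indexed by $J$, $\|M\|$ for the spectral norm, and $\operatorname{tail}_k(M)=\sum_{i>k}\sigma_i(M)^2$. The columns of $X$ are $x_i$, and $\Pi_R$ is the orthogonal projector onto the complement of $\operatorname{span}\{x_i:i\in R\}$. Over the reals, time is measured in exact arithmetic, with singular value decompositions and exponentials as primitives. The letters $C,c_0$ denote absolute constants.

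Section 2 gives examples and related work. Section 3 describes the algorithm, Section 4 states the results, and Section 5 proves them. Section 6 concludes.

## 2 Examples and Related Work

### 2.1 Examples

**Example 2.1 (Multi-Task Learning).** Each column of $B$ is a task. From $(X,Y)$ alone, our method selects a few anchor tasks and writes every other task as a known vector plus a known combination of the anchors. Only the anchors need more data.

**Example 2.2 (Robust PCA from Sketches).** Suppose a corrupted low-rank matrix can be accessed only through products, or only its sketches $XB$ and $BX'$ are stored. Our method reconstructs it even if whole rows are corrupted and the singular vectors are spiky.

### 2.2 Related Work

Separating $L^*$ from $S^*$ requires a condition such as incoherence or bounded spikiness [1, 8, 17]. Incoherence is also assumed for compressed sparse components [15], task-specific designs [18] and general linear measurements [20]. Without it, the set of low-rank plus sparse matrices need not be closed [19], which is why we use infima.

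In the product model, two Gaussian sketches give relative-error low-rank approximations [9, 21]. Our last step is that reconstruction. Musco and Ramesh [16] treat sparse approximation with a known pattern. The closest general result is due to Amsel et al. [4], who learn from any finite family $\mathcal F$ with $\tilde O(\sqrt{\log|\mathcal F|})$ adaptive products by enumerating it. For a net of our class, this means about $\sqrt{rd+s}$ products and exponential time. Unlike ours, their output belongs to the family.

We borrow several ideas. Selecting features from a renormalized residual comes from rank-aware sparse recovery [11]. Our charging rule is the primal–dual rule of [5]. Small sets of columns are used for $\ell_0$ low-rank approximation in [6]. Our outer loop is a matrix multiplicative weights method, as in online PCA [23]. For the lower bounds, the link between noisy parities and low-rank plus sparse matrices is from [2] (see also [22]), and the use of polynomial approximation to produce such matrices follows [3].

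## 3 The Proposed Algorithm

The inputs are $X,Y,r,s$, an accuracy $\varepsilon\in(0,1]$, a bound $\kappa\ge1$ on the restricted condition number of $X$, and an integer $t\ge1$. Set

$$\eta=\frac{\varepsilon}{12},\quad m=\Big\lceil\frac{12r}{\eta^2}\Big\rceil,\quad u=\Big\lfloor\frac{4\kappa t}{\eta}\Big\rfloor+1,\quad b=\Big\lfloor\frac st\Big\rfloor,\quad K=\Big\lceil\frac{\ln d}{\eta}\Big\rceil,\quad \Lambda=\lceil\log_2d\rceil .$$

We work on *batches* of at most $m$ columns. Within a batch, the combinations that cancel $L^*$ form a subspace of codimension at most $r$, and they produce jointly sparse vectors. Algorithm 1 looks for such combinations. It clips the leading singular values of the residual, so that the low-rank part cannot dominate, however large it is.

**Algorithm 1** Clipped pursuit on a batch $J$

1. Set $R=\emptyset$ and charges $\chi_i=0$ for $i\le d_1$.
2. Repeat $u$ times:
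   - Let $M=\Pi_RY_J$. Form $\bar M$ by replacing each singular value $\sigma_i(M)$ with $\min\{\sigma_i(M),\sigma_{2r+1}(M)\}$.
   - Put $w_i=\|\bar M^\top x_i\|_2^2$. If all weights vanish, leave the loop.
   - Let $\Omega$ index the $u$ largest positive weights, or all positive weights if there are fewer.
   - Raise each $\chi_i$, $i\in\Omega$, by $w_i\min_{j\in\Omega}(1-\chi_j)/w_j$. Add one minimizing index $j$ to $R$.
3. Let $M=\Pi_RY_J$ and $\tau_J=\operatorname{tail}_{2r}(M)$. Let $P_J$ project onto the complement of the top $\min(2r,|J|)$ right singular vectors of $M$.
4. Let $H_J$ equal $X_R^\dagger Y_JP_J$ on the rows $R$ and zero elsewhere. Return $(P_J,H_J,\tau_J)$.

The matrix $H_J$ estimates $B_JP_J$, so each batch leaves up to $2r$ directions unresolved. To reach them we regroup the columns. The regrouping is guided by a matrix $0\preceq Q\preceq I$ that is large on directions that have often been missed.

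**Partition$(Q)$.** For $a=1,\dots,\Lambda$, form the class of columns $j$ with $Q_{jj}\in(2^{-a},2^{1-a}]$.

- A class of size $N\le m$ is one batch.
- A class of size $N>m$ is spread over $\lceil2N/m\rceil$ batches of capacity $m$. Each column $j$ in turn joins a non-full batch $J$ minimizing $\sum_{j'\in J}Q_{jj'}^2$.
- Columns in no class are split arbitrarily into batches of size at most $m$.

**Algorithm 2** Alternating pursuit and regrouping

1. Set $A_0=-(\ln d)I_{d_2}$.
2. For $k=0,\dots,K-1$:
   - Put $Q_k=(I+e^{-A_k})^{-1}$ and run Algorithm 1 on every nonempty batch of Partition$(Q_k)$.
   - Discard the $b$ batches with the largest $\tau_J$ (all, if there are fewer) by resetting $P_J=0$ and $H_J=0$.
   - Assemble the $P_J$ into a block-diagonal projector $P_k$, and the $H_J$ into $H_k\in\mathbb R^{d_1\times d_2}$.
   - Set $A_{k+1}=A_k+(\ln2)(I-P_k)-\ln(1+2\eta)I$.
3. Let $\bar P$ and $\bar H$ be the averages of the $P_k$ and the $H_k$. Let $V$ be an orthonormal basis for the eigenspaces of $\bar P$ with eigenvalue below $1-6\eta$, and put $\Gamma=I-VV^\top$.
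4. Return $V$ and $B_0=\bar H(\bar P\Gamma)^\dagger$.

If $Z=BX'$ is also available, we output

$$\widehat B=B_0+(Z-B_0X')(V^\top X')^\dagger V^\top. \tag{3.1}$$

**Table 1.** Comparison at fixed accuracy.

| Method | Restrictions | Products | Time |
|---|---|---|---|
| Gu et al. [12] | incoherence, initialization | at least $d_1$ | polynomial |
| Two-sided sketch [9, 21] | no sparse part | $O(r)$ | polynomial |
| Amsel et al. [4] | discretized class | $\tilde O(\sqrt{rd+s})$ | exponential |
| Theorem 4.3 | output is not decomposed | $O(r\log d+\sqrt{rs\log d})$ | polynomial |

## 4 Main Theory

Our condition on the design involves only sparse vectors and short combinations of the columns of $B$. It can therefore hold with $n\ll d_1$.

**Assumption 4.1.** For some $\lambda>0$:

- (a) $\|Xz\|_2^2\le\kappa\lambda\|z\|_2^2$ whenever $\|z\|_0\le u$.
- (b) $\|X(Bc+z)\|_2^2\ge\lambda\|Bc+z\|_2^2$ whenever $\|c\|_0\le m$ and $\|z\|_0\le2u$.

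**Theorem 4.2 (One Design).** Let $Y=XB+W$, where $B$ and $W$ are arbitrary, and let Assumption 4.1 hold. Algorithm 2 is deterministic and runs in time polynomial in $n,d,u,1/\varepsilon$. Its output $V$ has

$$D\le C\varepsilon^{-3}r\,(b+\log d)$$

columns, and with $\rho$ as in (1.2),

$$\|B(I-VV^\top)-B_0\|_F\le\frac{1+\varepsilon}{\sqrt\lambda}\big(\rho+\|W\|_F\big).$$

**Theorem 4.3 (Two Gaussian Sketches).** Fix $B\in\mathbb R^{d_1\times d_2}$ and $\varepsilon\in(0,1]$. Let $X\in\mathbb R^{n\times d_1}$ and $X'\in\mathbb R^{d_2\times n'}$ be independent standard Gaussian matrices with

$$\min(n,n')\ge C\varepsilon^{-4}r\log d,\qquad nn'\ge C\varepsilon^{-7}rs\log d .$$

From $X,X',XB,BX'$ one can compute in polynomial time a matrix $\widehat B$ such that, with probability at least $0.9$,

$$\|\widehat B-B\|_F\le(1+\varepsilon)\,\mathrm{OPT}.$$

In particular, under (1.1) we have $\widehat B=B$ with this probability.

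**Remark 4.4.** Suppose that (1.1) holds and each column of $S^*$ has at most $k\ge1$ nonzero entries. The proof uses $b$ only to bound the number of batches containing more than $t$ nonzero entries, so we may take $t=mk$ and $b=0$. A Gaussian design with $n\ge Crk\log d$ then gives $B=B_0+BVV^\top$ with $D=O(r\log d)$, with probability $0.99$. Any $D$ tasks indexing independent rows of $V$ determine $BV$. These are the anchors of Example 2.1.

**Remark 4.5.** In general $\widehat B$ is not itself of rank $r$ plus $s$-sparse. Under (1.1) it equals $B$, so any decomposition method can then be applied under its own hypotheses.

We now turn to optimality. Call a matrix *$(r,s)$-structured* if it is a matrix of rank at most $r$ plus a matrix with at most $s$ nonzero entries. All lower bounds below allow adaptive products.

**Theorem 4.6 (Unlimited Computation).** Every fixed real $(r,s)$-structured matrix can be recovered almost surely from $3(r+\lceil\sqrt s\rceil)$ Gaussian products. Recovering every such matrix with probability $2/3$ requires $\min\{d_1,d_2,\max(r,\lfloor\sqrt s\rfloor)\}$ products. Over $\mathbb F_2$, $O(r+\sqrt{s\log d})$ products suffice with probability $0.9$.

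Theorem 4.3 pays an extra factor $\sqrt r$ on the sparse term. Over $\mathbb F_2$ this factor is essentially the price of polynomial time, under the following assumption.

**Assumption 4.7 (Low-Noise LPN).** Fix any $\zeta\in(0,1)$ and any polynomially bounded $h=h(r)$. Let $U\in\mathbb F_2^{h\times r}$ and $v\in\mathbb F_2^r$ be uniform, and let $e$ have independent Bernoulli$(r^{\zeta-1})$ entries. Polynomial-time algorithms distinguish $(U,Uv+e)$ from uniform only with negligible advantage.

**Theorem 4.8 (The Threshold over $\mathbb F_2$).**

- (i) A polynomial-time algorithm recovers every fixed $(r,s)$-structured matrix over $\mathbb F_2$, with probability $0.9$, from $O(r\log d+\sqrt{rs\log d})$ non-adaptive products.
- (ii) Let Assumption 4.7 hold. Fix $\zeta,\alpha\in(0,1)$ and $\beta\in(0,2-\alpha]$, and put $r=\lfloor d^\alpha\rfloor$ and $s=\lfloor d^\beta\rfloor$. For all large $d$, a polynomial-time algorithm that recovers every $(r,s)$-structured $d\times d$ matrix over $\mathbb F_2$ with probability $2/3$ needs at least $\frac14r^{-\zeta/2}\sqrt{rs}$ products.

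Over the reals we use continuous LWE. Bruna et al. [7] introduced this problem and gave a quantum reduction to it from worst-case lattice problems. We assume an exponential form of its hardness.

**Assumption 4.9 (Continuous LWE).** Let $v$ be a secret uniform unit vector in $\mathbb R^N$. A sample is $(a,\varphi)$, where $a\sim\mathcal N(0,I_N)$, $e\sim\mathcal N(0,1)$ and $\varphi=6\sqrt N\langle a,v\rangle+e/50 \bmod 2\pi$. For some $\gamma>0$ and all large $N$, no algorithm running in time $2^{\gamma N}$ distinguishes such samples, with advantage $2^{-\gamma N}$, from samples in which $\varphi$ is independent and uniform.

**Theorem 4.10 (A Gap over the Reals).** Let Assumption 4.9 hold. Suppose a polynomial-time algorithm achieves $\|\widehat B-B\|_F\le\frac32\mathrm{OPT}$ with probability $2/3$ on every real input. Then there is $\nu>0$ such that it uses more than $d^\nu(r+\sqrt s)$ products for infinitely many $(d,r,s)$.

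Theorem 4.10 rules out reaching the rate of Theorem 4.6 within a factor $d^{o(1)}$. It does not show that $\sqrt{rs}$ is optimal over the reals.

## 5 Proof of the Main Theory

### 5.1 One round

In this subsection Assumption 4.1 holds. Fix any $(L,S)$ feasible in (1.2), and put $\Xi=Y-X(L+S)$. Call a batch $J$ *light* if $\|S_J\|_0\le t$.

**Lemma 5.1 (Clipped Pursuit).** If $J$ is light, then $\tau_J\le(1+\eta)\|\Xi_J\|_F^2$.

*Proof.* Suppose not. Enlarging $R$ cannot increase any singular value of $\Pi_RY_J$. Hence $\operatorname{tail}_{2r}(M)>(1+\eta)\|\Xi_J\|_F^2$ at every step. Let $T$ index the nonzero rows of $S_J$, so that $|T|\le t\le u$. We show that $T$ receives a fixed share of the charge at each step.

Fix a step and put $\sigma=\sigma_{2r+1}(M)>0$. We have $\bar M=M\Theta$ for some $\Theta$ with $\|\Theta\|\le1$. Moreover $\|\bar M\|=\sigma$ and

$$F:=\|\bar M\|_F^2=2r\sigma^2+\operatorname{tail}_{2r}(M).$$

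Since $\Pi_{R\cup T}XS_J=0$,

$$\Pi_{R\cup T}\bar M=\Pi_{R\cup T}XL_J\Theta+\Pi_{R\cup T}\Xi_J\Theta .$$

The left side has spectral norm at most $\sigma$. The right side is within Frobenius distance $\|\Xi_J\|_F$ of a matrix of rank at most $r$. Therefore

$$\|\Pi_{R\cup T}\bar M\|_F^2\le r\sigma^2+\|\Xi_J\|_F^2\le F/(1+\eta).$$

As $\Pi_R\bar M=\bar M$, it follows that $\|(\Pi_R-\Pi_{R\cup T})\bar M\|_F^2\ge\eta F/2$.

The matrix $\Pi_R-\Pi_{R\cup T}$ projects onto the range of $U=\Pi_RX_{T\setminus R}$. Assumption 4.1(b) with $c=0$ gives

$$\|Uz\|_2^2=\min_{z'}\|X_{T\setminus R}z+X_Rz'\|_2^2\ge\lambda\|z\|_2^2 .$$

Write $w(I)=\sum_{i\in I}w_i$. The weights vanish on $R$, so

$$w(T)=\|U^\top\bar M\|_F^2\ge\lambda\eta F/2 .$$

In particular, the loop does not end early.

By Assumption 4.1(a), $w(\Omega)=\|X_\Omega^\top\bar M\|_F^2\le\kappa\lambda F$. Every weight outside $\Omega$ is at most $w(\Omega)/u$, so $w(T\setminus\Omega)\le t\kappa\lambda F/u\le\lambda\eta F/4$. Thus

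$$w(T\cap\Omega)\ge\frac{\lambda\eta F}4\ge\frac{\eta}{4\kappa}\,w(\Omega).$$

So $T$ receives at least a fraction $\eta/(4\kappa)$ of all charge. No charge exceeds one, so the total charge is at most $4\kappa t/\eta<u$. But the $u$ steps put $u$ distinct indices of charge one into $R$. This is a contradiction. □

**Lemma 5.2 (Accuracy of a Round).** For every $k$, we have $H_k=H_kP_k$ and

$$\sqrt\lambda\,\|BP_k-H_k\|_F\le\sqrt{1+\eta}\,\rho+\|W\|_F .$$

*Proof.* The first claim is immediate from the definition of $H_J$. For a retained batch, $Y_JP_J-XH_J=\Pi_RY_JP_J$, which has squared norm $\tau_J$. At most $b$ batches are not light, and we discard the $b$ largest values of $\tau_J$. By Lemma 5.1,

$$\|YP_k-XH_k\|_F^2=\sum_{J\text{ retained}}\tau_J\le\sum_{J\text{ light}}\tau_J\le(1+\eta)\|\Xi\|_F^2 .$$

The algorithm does not depend on $(L,S)$, so we may replace $\|\Xi\|_F$ by its infimum $\rho$.

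Each column of $BP_k-H_k$ has the form $Bc+z$ with $\|c\|_0\le m$ and $\|z\|_0\le u$, whether or not its batch is light. Now apply Assumption 4.1(b) and the identity $X(BP_k-H_k)=(YP_k-XH_k)-WP_k$. □

### 5.2 The unresolved directions

**Lemma 5.3 (Regrouping).** Put $D_0=m(b+\Lambda+1)$. For every $k$,

$$\operatorname{tr}\big(Q_k(I-P_k)\big)\le2\eta\operatorname{tr}Q_k+D_0 .$$

*Proof.* Write $Q=Q_k$. A batch $J$ contributes $\operatorname{tr}(Q_{JJ}(I-P_J))\le\operatorname{tr}Q_{JJ}\le m$. So the discarded batches contribute at most $bm$, and a class of size at most $m$ contributes at most $m$. Columns in no class have $Q_{jj}\le1/d$ and together contribute at most one.

Consider a class of size $N>m$, and let $\theta$ be the sum of its diagonal entries. It uses $g=\lceil2N/m\rceil\le3N/m$ batches. Each diagonal entry is at most $2\theta/N$, so their squares sum to at most $2\theta^2/N$.

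At any time at most $N/m\le g/2$ batches are full. Hence column $j$ joins a batch in which $\sum_{j'}Q_{jj'}^2$ is at most $2/g$ times the same sum over all earlier columns of the class. The principal submatrix of $Q$ on the class has eigenvalues in $[0,1]$, so its squared Frobenius norm is at most $\theta$. Summing over the batches of the class gives

$$\sum_J\|Q_{JJ}\|_F^2\le\frac{2\theta^2}N+\frac{2\theta}g .$$

For a retained batch, $I-P_J$ has rank at most $2r$, so the batch contributes at most $\sqrt{2r}\|Q_{JJ}\|_F$. By Cauchy–Schwarz, the retained batches of the class contribute at most

$$\sqrt{2rg\Big(\frac{2\theta^2}N+\frac{2\theta}g\Big)}\le\theta\sqrt{\frac{12r}m}+2\sqrt{r\theta}\le2\eta\theta+\frac r\eta\le2\eta\theta+m .$$

Summing over the $\Lambda$ classes proves the claim. □

**Lemma 5.4 (Dimension).** The matrix $V$ has $D\le(D_0+1)/\eta$ columns.

*Proof.* Let $\psi(A)=\ln\det(I+e^A)$. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+G}\le\operatorname{tr}(e^Ae^G)$ for symmetric $A,G$. Apply it to the induced operators on each exterior power, and use $\det(I+M)=\sum_j\operatorname{tr}(\wedge^jM)$. This gives

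$$\det(I+e^{A+G})\le\det(I+e^Ae^G)=\det(I+e^A)\det\big(I+Q^{1/2}(e^G-I)Q^{1/2}\big),$$

where $Q=(I+e^{-A})^{-1}$. The last matrix is positive definite. Since $\ln x\le x-1$,

$$\psi(A+G)\le\psi(A)+\operatorname{tr}\big(Q(e^G-I)\big).$$

For $G=A_{k+1}-A_k$ we have $e^G-I=\big((I-P_k)-2\eta I\big)/(1+2\eta)$. Lemma 5.3 therefore gives $\psi(A_{k+1})\le\psi(A_k)+D_0$. As $\psi(A_0)\le1$, we obtain $\psi(A_K)\le1+KD_0$.

On the other hand,

$$A_K=K(\ln2)(I-\bar P)-\big(K\ln(1+2\eta)+\ln d\big)I .$$

On the range of $V$, its eigenvalues are at least $K\eta(6\ln2-2-1)\ge K\eta$. Thus $DK\eta\le\psi(A_K)\le1+KD_0$. □

### 5.3 Proof of Theorem 4.2

The running time is clear from the algorithm, and Lemma 5.4 gives the bound on $D$.

Put $G=(\bar P\Gamma)^\dagger$. Then $\bar PG=\Gamma$, $G\bar PG=G$ and $\|G\|\le(1-6\eta)^{-1}$. Let $\Delta_k=BP_k-H_k$, so that $\Delta_k=\Delta_kP_k$. We have

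$$B\Gamma-B_0=\frac1K\sum_k\Delta_k\,(P_kG).$$

This is the product of the block row $(\Delta_k/\sqrt K)_k$ and the block column $(P_kG/\sqrt K)_k$. The block column has squared spectral norm $\|G\bar PG\|=\|G\|$. By Lemma 5.2,

$$\sqrt\lambda\,\|B\Gamma-B_0\|_F\le\sqrt{\frac{1+\eta}{1-6\eta}}\,\big(\rho+\|W\|_F\big).$$

Finally, $(1+\eta)/(1-6\eta)\le1+14\eta\le(1+\varepsilon)^2$. □

### 5.4 Proof of Theorem 4.3

Rescale $X$ so that its entries have variance $1/n$. Run Algorithm 2 with accuracy $\delta=\varepsilon/20$, $\kappa=2$ and $t=\lfloor c_0\varepsilon^3n/\log d\rfloor$. We take $c_0$ small and then $C$ large. Then $t\ge1$, and $(m+2u)\log d$ is at most a small constant times $\delta^2n$.

*The design.* On a fixed subspace of dimension $j\le n$, the singular values of $X$ lie within $\sqrt{j/n}+x$ of one, except with probability $2e^{-nx^2/2}$ [10]. The vectors in Assumption 4.1 lie in at most $d^{m+2u}$ fixed subspaces of dimension at most $m+2u$. Take $x=\delta/2$ and a union bound. With probability $0.99$, the assumption holds with $\lambda=(1-\delta)^2$.

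*The residual.* If $\mathrm{OPT}=0$, then $\rho=0$. Otherwise fix a feasible pair such that $E=B-L-S$ has $\|E\|_F\le(1+\delta)\mathrm{OPT}$. The variable $\|XE\|_F^2$ has mean $\|E\|_F^2$ and variance at most $2\|E\|_F^4/n$. By Chebyshev's inequality, $\rho\le(1+\delta)^2\mathrm{OPT}$ with probability $0.99$. On these two events, Theorem 4.2 shows that $\Delta=B\Gamma-B_0$ satisfies

$$\|\Delta\|_F\le\frac{(1+\delta)^3}{1-\delta}\,\mathrm{OPT}.$$

*The second sketch.* Condition on $X$. The hypotheses and the bound on $D$ give $n'\ge D+2+100D/\delta$, so $V^\top X'$ has full row rank almost surely. Substituting $B-B_0=\Delta+BVV^\top$ into (3.1) yields

$$\widehat B-B=-\Delta+\Delta X'(V^\top X')^\dagger V^\top .$$

Since $\Delta V=0$, the two terms are orthogonal, and $\Delta X'$ is independent of $V^\top X'$. The pseudoinverse of a standard Gaussian $D\times n'$ matrix has expected squared Frobenius norm $D/(n'-D-1)$ (see [13, Section 10]). Hence the second term has expected squared norm

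$$\|\Delta\|_F^2\,\frac{D}{n'-D-1}\le\frac{\delta}{100}\|\Delta\|_F^2 .$$

By Markov's inequality, $\|\widehat B-B\|_F\le(1+\delta)\|\Delta\|_F$ with probability $0.99$. The theorem follows because $(1+\delta)^4/(1-\delta)\le1+\varepsilon$. □

### 5.5 Proof of Theorem 4.6

*Upper bound.* Let $k=r+\lceil\sqrt s\rceil$, and let $X_1$ be a Gaussian matrix with $k$ rows. Using only $X_1$ and $X_1B$, find $S'$ with $\|S'\|_0\le s$ and $\operatorname{rank}(X_1B-X_1S')\le r$. The true sparse part is one solution.

Almost surely, every solution satisfies $\operatorname{rank}(B-S')\le k$. Indeed, if $B-S'$ has rank $j>k$, the matrices $X_1$ with $\operatorname{rank}(X_1(B-S'))\le r$ form a variety of codimension $(k-r)(j-r)>s$. The matrices $S'$ form a semialgebraic set of dimension at most $s$. So the bad pairs $(S',X_1)$ form a semialgebraic set of dimension below $kd_1$, whose projection to $X_1$ has measure zero.

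Put $M=B-S'$. Take independent Gaussian matrices $X_2$ with $k$ rows and $X'$ with $k$ columns. Almost surely, $X_2$ is injective on the column space of $M$ and $X'^\top$ is injective on its row space. Then $M=MX'(X_2MX')^\dagger X_2M$, and all these factors are known.

Over $\mathbb F_2$, use uniform matrices. There are at most $4\cdot2^{r(k-r)}$ subspaces of dimension $r$ in $\mathbb F_2^k$. So a fixed $S'$ with $\operatorname{rank}(B-S')>k$ is a solution with probability at most $4\cdot2^{-(k-r)^2}$. A union bound over at most $(d^2+1)^s$ candidates allows $k=r+O(\sqrt{s\log d})$. Finish with sketches of size $k+10$ and any generalized inverse. Each of the two injectivity conditions fails with probability at most $2^{-10}$.

*Lower bound.* Suppose an algorithm makes $q<k$ adaptive products with a standard Gaussian $k\times k$ matrix. Each answer is a linear function chosen from earlier answers. By induction and Gaussian conditioning, the matrix given the transcript has the law of

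$$G_0+\Phi_1G\Phi_2. \tag{5.1}$$

Here $G_0$ is known, $G$ is standard Gaussian, and $\Phi_1,\Phi_2$ project onto the complements of the left and right queries. Both projectors have rank at least $k-q$, so exact recovery has probability zero. A $k\times k$ block padded with zeros is $(r,s)$-structured when $k\le\max(r,\lfloor\sqrt s\rfloor)$. □

### 5.6 Proof of Theorem 4.8

*Part (i).* In this proof set

$$t=\big\lceil\sqrt{rs/\log d}\,\big\rceil,\quad h=32r,\quad m=2h,\quad p=\frac1{32t},\quad D=2m(\lfloor s/t\rfloor+1),$$

and take $K=\lceil C\log d\rceil$. We multiply $B$ on the left by three kinds of matrices:

- a BCH parity-check matrix $H$ with $O(t\log d)$ rows, so that any $z$ of weight at most $32t$ can be decoded from $Hz$ in polynomial time [14];
- a uniform matrix $F$ with $O(\log d)$ rows, for verification;
- independent matrices $X_1,\dots,X_K$, each with $h$ rows and independent Bernoulli$(p/2)$ entries.

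We multiply on the right by a uniform matrix $X'$ with $D+10$ columns. The number of products is as claimed.

We maintain a set $\mathcal A$ of active columns and an identity $B=B_0+B_{\mathcal A}N$, where $B_0$ and $N$ are known and $N_{\mathcal A}=I$. Initially all columns are active.

In round $k$, if $|\mathcal A|>D$, form $\lfloor|\mathcal A|/m\rfloor$ disjoint batches of $m$ active columns. For each batch $J$, compute a basis of $\ker(X_kB_J)$, which has at least $m/2$ vectors. For each basis vector $c$, try to decode $HB_Jc$ to a vector $z$, and accept the relation $B_Jc=z$ if $FB_Jc=Fz$. The accepted vectors $c$ are independent, so each relation eliminates one active column.

First assume that no false relation is accepted. Fix a batch in which the sparse part has at most $t$ entries. Let $y_1,\dots,y_h$ be the rows of $X_kB_J$, let $\Sigma$ be their span, and let $y_{h+1}$ be an independent copy. Each $y_i$ lies in the row space of the low-rank part except with probability at most $pt$. Thus the $h+1$ vectors have expected rank at most $r+(h+1)pt$. The number of vectors outside the span of the others is at most the rank. By symmetry,

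$$\Pr(y_{h+1}\notin\Sigma)\le\frac r{h+1}+pt\le\frac1{16}.$$

Let $R$ index the rows of $B_J$ that lie outside $\Sigma$. Generate $y_{h+1}$ by selecting each row of $B_J$ with probability $p$ and giving it a uniform coefficient. If a row in $R$ is selected, then $y_{h+1}\notin\Sigma$ with probability at least $1/2$. So for any $\Sigma$ with $|R|>32t$,

$$\Pr(y_{h+1}\notin\Sigma\mid\Sigma)\ge(1-e^{-1})/2>1/4 .$$

It follows that $|R|\le32t$ with probability at least $3/4$. For $c\in\ker(X_kB_J)$, the vector $B_Jc$ is supported on $R$. On this event every basis vector therefore yields a relation.

At least $|\mathcal A|/m-1-\lfloor s/t\rfloor\ge|\mathcal A|/(2m)$ batches are of this kind. So a round removes at least $3|\mathcal A|/16$ columns in expectation. After $K$ rounds, $\Pr(|\mathcal A|>D)\le d(13/16)^K\le0.01$.

The process with perfect verification is independent of $F$ and makes at most $Kd$ tests. A false relation passes each row of $F$ with probability $1/2$. Hence the actual process agrees with it with probability $0.99$.

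Finally, $NX'$ is uniform, so it has full row rank except with probability $2^{-10}$. We solve $BX'-B_0X'=B_{\mathcal A}NX'$ for $B_{\mathcal A}$.

*Part (ii).* Let $h=\lfloor\sqrt{sr^{1-\zeta}/2}\rfloor\le d$. An algorithm violating the claim makes at most $h/2$ products. We stop it whenever it exceeds its time or query bound.

Give it an $h\times h$ block padded with zeros, and test whether its output is correct. First let the block be $UN+E$, with uniform $U\in\mathbb F_2^{h\times r}$ and $N\in\mathbb F_2^{r\times h}$, and independent Bernoulli$(r^{\zeta-1})$ entries in $E$. Since $\mathbb E\|E\|_0\le s/2$, the test passes with probability at least $2/3-o(1)$.

Now let the block be uniform. For fixed random coins there are at most $2^{h^2/2}$ transcripts, so the test passes with probability at most $2^{-h^2/2}$. Replacing the columns one at a time gives a distinguisher with advantage at least $1/(2h)$. This contradicts Assumption 4.7. □

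### 5.7 Proof of Theorem 4.10

Let $d=2^{\lfloor\gamma'N\rfloor}$. Choose $\gamma'>0$ so small that $7d\le2^{\gamma N}$ and the test below runs in time $2^{\gamma N}$.

Draw standard Gaussian vectors $a_1,\dots,a_d$ and independent secrets $v_1,\dots,v_d$. Put $\theta_{ij}=6\sqrt N\langle a_i,v_j\rangle$ and $\varphi_{ij}=\theta_{ij}+e_{ij}/50 \bmod 2\pi$, with independent standard Gaussian $e_{ij}$. Let $\xi_{ij}\ge0$ be independent with $\xi_{ij}^2\sim\chi_2^2$, and write $\mu=\mathbb E\xi_{ij}=\sqrt{\pi/2}$. Define

$$B_{ij}=\xi_{ij}\cos\varphi_{ij}.$$

*The matrix is nearly structured.* Let $f$ be the Taylor polynomial of the cosine of order $k=\lceil\beta N\rceil$. Take $\beta>0$ so small that $\binom{N+k}{k}\le\sqrt d$ for large $N$. Expanding in monomials of $a_i$ shows that $L_{ij}=\mu f(\theta_{ij})$ has rank at most $r=\lfloor\sqrt d\rfloor$. If $|\theta|\le k/6$, then

$$|f(\theta)-\cos\theta|\le|\theta|^{k+1}/(k+1)!\le2^{-k}.$$

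Since $\theta_{ij}\sim\mathcal N(0,36N)$, there is $\nu\in(0,1/3)$ such that, for large $N$,

$$\Pr(|\theta_{ij}|>k/6)\le2e^{-\beta^2N/2592}\le d^{-4\nu}.$$

Let $S$ equal $B-L$ on these exceptional entries and zero elsewhere. By Markov's inequality, $\|S\|_0\le s=\lfloor d^{2-3\nu}\rfloor$ with probability $1-o(1)$. The remainder $E=B-L-S$ satisfies

$$|E_{ij}|\le|\xi_{ij}-\mu|\,|\cos\theta_{ij}|+\xi_{ij}|e_{ij}|/50+\mu2^{-k}.$$

The root mean square of the right side is at most $\sqrt{1-\pi/4}+\sqrt2/50+o(1)<1/2$. Thus $\mathbb E\|E\|_F\le d/2$.

*The test.* Suppose the algorithm uses at most $d^\nu(r+\sqrt s)=o(d)$ products. Run it on $B$, and accept with probability $\min(1,\|\widehat B-B\|_F/d)$. For the distribution above, the acceptance probability is at most

$$\frac13+\frac23\cdot\frac32\cdot\frac12+o(1)=\frac56+o(1).$$

If all $\varphi_{ij}$ are instead independent and uniform, then $B$ is standard Gaussian by the Box–Muller transform. By (5.1), it retains $(1-o(1))d^2$ independent standard Gaussian coordinates given the transcript. The acceptance probability is then $1-o(1)$.

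Replacing the columns of $\varphi$ one at a time gives a distinguisher for a single secret with advantage at least $1/(7d)$. For large $N$, this contradicts Assumption 4.9. □

## 6 Conclusions

Under a restricted eigenvalue condition, a shared design with few rows determines a low-rank plus sparse matrix on all but a few task combinations, and a polynomial-time algorithm finds them. With a second Gaussian sketch, the whole matrix is learned to relative error from $O(r\log d+\sqrt{rs\log d})$ products, without incoherence. Over $\mathbb F_2$, the term $\sqrt{rs}$ is essentially optimal for efficient algorithms under low-noise LPN. Over the reals, our conditional lower bound gives only a polynomial gap, and the best exponent of $r$ remains open.
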